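# A Short Proof of Tuning Parameter Selection Consistency in the Cox Model with Diverging Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Ni & Cai (2018) showed that a generalized information criterion selects the true model from a penalized Cox regression path when the numbers of candidate and nonzero coefficients both grow with the sample size. We give a short proof of their theorem with the same rate conditions. One martingale identity and the Efron–Stein inequality show that the log-partial likelihood is quadratic near the true parameter, up to a vanishing error. Concavity then excludes underfitted models, and one orthogonal projection excludes overfitted ones. The proof needs no empirical process theory, no limiting distribution and no union bound over models.

**Key words:** concavity; Cox model; diverging dimension; Efron–Stein inequality; generalized information criterion; selection consistency.

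## 1. Introduction

Survival studies often record many covariates of which only some affect the hazard. Penalized partial likelihood (Tibshirani, 1997; Fan & Li, 2002) reduces the possible subsets to a path of models indexed by a tuning parameter. For a penalty with the oracle property, the path eventually passes through the true model. It remains to find that point from the data.

Information criteria are the usual tool. Wang et al. (2007) proved consistency of a Bayesian criterion for linear models of fixed dimension, and Wang et al. (2009) let the dimension diverge. In high dimensions, Kim et al. (2012) treated least squares and Fan & Tang (2013) treated generalized linear models. Kim & Jeon (2016) and Mendes & Pinto (2023) considered general losses under curvature assumptions that must be checked for each model. For Cox regression, Luo et al. (2015) allowed many covariates but a bounded number of nonzero coefficients. Ni & Cai (2018) let both numbers diverge.

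The proof of Ni & Cai is the only one we know for their theorem. It approximates the log-partial likelihood by a sum of independent terms and analyses the fit of every submodel. Its tools include symmetrization, Bousquet's inequality, bracketing bounds for the risk-set averages, third-order expansions and a chi-squared approximation. The resulting tail bounds are summed over all submodels.

In this paper we expand the likelihood only at the true parameter of the full model. The probabilistic work reduces to three moment calculations, all based on the same identity.

Several ingredients are borrowed. The martingale form of the score is from Andersen & Gill (1982). Localization by concavity follows Hjort & Pollard (1993), and the Hessian comparison (A2) is a version of an inequality of theirs and of Huang et al. (2013, Lemma 3.2). The partial likelihood ratio is known to have mean one; see ter Schure et al. (2024). Our projection gives the classical efficient score, and bounding the gain from overfitting by the largest such score is in the spirit of Kim et al. (2012) and Kim & Jeon (2016). Our contribution is the way these are combined, together with a leave-one-out bound for the Cox information matrix, Lemma 2(iii), which we have not seen elsewhere.

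## 2. The Generalized Information Criterion for the Cox Model

We observe $n$ independent subjects on $[0,\tau]$. Subject $i$ has a failure counting process $N_i\le 1$, a predictable at-risk indicator $Y_i$ and a predictable covariate process $Z_i$ in $\mathbb R^{d_n}$. Failure times are untied, and the compensator $\Lambda_i$ of $N_i$ satisfies
$$d\Lambda_i(t)=Y_i(t)\exp\{\beta_0^TZ_i(t)\}h_0(t)\,dt .$$
The true model $\alpha_0$ is the support of $\beta_0$, and $k_n=|\alpha_0|$. We take $k_n\ge1$ and $d_n\ge2$, as the rate conditions below presuppose. The log-partial likelihood is
$$\ell_n(\beta)=\sum_{i=1}^n\int_0^\tau\log\{n\,w_i(\beta,t)\}\,dN_i(t),\qquad w_i(\beta,t)=\frac{Y_i(t)e^{\beta^TZ_i(t)}}{\sum_l Y_l(t)e^{\beta^TZ_l(t)}},$$
with the convention $0/0=0$.

Let $\hat\beta_\lambda$ maximize $\ell_n(\beta)-n\sum_jP_\lambda(|\beta_j|)$, and let $\alpha_\lambda$ be its support. For a positive sequence $a_n$, the tuning parameter is chosen from a set $\Omega$ by minimizing
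$$\mathrm{GIC}(\lambda)=n^{-1}\{-\ell_n(\hat\beta_\lambda)+a_n|\alpha_\lambda|\}.$$

Let $\hat\beta_{\alpha_0}$ maximize $\ell_n$ over vectors supported in $\alpha_0$. Like Ni & Cai, we assume that the penalty has the oracle property: along some sequence $\lambda_0$, the penalized estimator finds the true model and is as efficient as $\hat\beta_{\alpha_0}$. We use this in the form
$$\mathrm{pr}(\alpha_{\lambda_0}=\alpha_0)\to1,\qquad \|\hat\beta_{\lambda_0}-\hat\beta_{\alpha_0}\|=O_p(n^{-1/2}).\tag{1}$$

This asks less than Ni & Cai do. In their proof, the oracle property at $\lambda_0$ is taken to imply that $P'_{\lambda_0}$ vanishes at the nonzero estimates with probability tending to one. On that event $\hat\beta_{\lambda_0}$ solves the unpenalized score equations of model $\alpha_0$, so the difference in (1) is zero. Condition (1) also covers estimators that are only asymptotically equivalent to $\hat\beta_{\alpha_0}$.

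## 3. Notation and Regularity Conditions

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_1$ for the $L_1$ norm and $\|\beta\|_0$ for the size of $\mathrm{supp}(\beta)$. Define
$$I_n(\beta)=-n^{-1}E\nabla^2\ell_n(\beta),\qquad D(\beta)=n^{-1}E\{\ell_n(\beta_0)-\ell_n(\beta)\}.$$
Let $\beta^0_\alpha$ minimize $D$ over vectors supported in $\alpha$. The signal strength is
$$\delta_n=\inf_{\alpha\not\supseteq\alpha_0}D(\beta_\alpha^0).$$
The conditions of Ni & Cai, with their labels, are as follows.

- **(A)** The baseline hazard $h_0$ is integrable on $[0,\tau]$.
- **(B)** A subject is at risk at $\tau$ with positive probability.
- **(C)** Almost surely, $|Z_{ij}(0)|+\int_0^\tau|dZ_{ij}|\le K$ for all $i,j$.
- **(D)** Near each $\beta_\alpha^0$, the function $E\{Y(t)e^{\beta^TZ(t)}\}$ is bounded away from zero and can be differentiated twice in $\beta$ under the expectation. It and these derivatives are bounded and continuous.
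- **(E)** For each model $\alpha$, the eigenvalues of $I_n$ near $\beta^0_\alpha$ lie in $[C_2,C_3]$.
- **(F)** The parameter space, which contains $\beta_0$, lies in $\{\|\beta\|_1\le L\}$.
- **(G)** $d_n^4/n\to0$, and $k_n/d_n$ has a limit smaller than one.

The positive constants $K,C_2,C_3,L$ do not depend on $n$. Ni & Cai write $L_n$ for $L$, but treat it as bounded in their stochastic orders.

In the full model the minimizer of $D$ is $\beta_0$; this also follows from Lemma 2(ii) and Jensen's inequality. The conditions therefore imply
$$|Z_{ij}(t)|\le K,\qquad C_2\|u\|^2\le u^TI_n(\beta_0)u\le C_3\|u\|^2,\qquad\|\beta_0\|_1\le L,\qquad d_n^4/n\to0,\tag{2}$$
for all $i,j,t$ and $u$. We use nothing else from them.

## 4. Asymptotic Properties of the Criterion

The tuning parameters that underfit and overfit form the sets
$$\Omega_-=\{\lambda\in\Omega:\alpha_\lambda\not\supseteq\alpha_0\},\qquad\Omega_+=\{\lambda\in\Omega:\alpha_\lambda\supsetneq\alpha_0\}.$$
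Lemma 1 and Theorems 1 and 2 are proved in the Appendix. The lemma says that penalization at $\lambda_0$ costs little likelihood.

**Lemma 1.** *Under (1) and (2), $G_n=\ell_n(\hat\beta_{\alpha_0})-\ell_n(\hat\beta_{\lambda_0})=O_p(1)$.*

The next two results hold for all vectors $\beta\in\mathbb R^{d_n}$ with the stated support, so they do not involve the penalty. First, omitting a true covariate loses more likelihood than the smaller model size can repay.

**Theorem 1.** *Assume (2), $n^{1/2}\delta_n\to\infty$ and $a_nk_n=o(n\delta_n)$. With probability tending to one,*
$$\ell_n(\beta_0)-\ell_n(\beta)+a_n(\|\beta\|_0-k_n)\ge n^{1/4}/4\quad\text{whenever }\mathrm{supp}(\beta)\not\supseteq\alpha_0 .$$

Second, each superfluous covariate gains at most order $\log d_n$. The bound must count only the superfluous covariates, because $k_n$ may be much larger than $a_n$.

**Theorem 2.** *Assume (2). There are nonnegative random variables $B_n=O_p(\log d_n)$ such that, with probability tending to one,*
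$$\ell_n(\beta)-\ell_n(\hat\beta_{\alpha_0})\le(\|\beta\|_0-k_n)B_n\quad\text{whenever }\mathrm{supp}(\beta)\supsetneq\alpha_0 .$$

Together these give the main theorem of Ni & Cai (2018, Theorem 3).

**Theorem 3.** *Let the penalty have the oracle property (1), and assume Conditions (A) to (G), or only (2). If*
$$\delta_nn^{1/2}(d_n\log d_n)^{-1/2}\to\infty,\qquad a_n=o(\delta_nn/k_n),\qquad a_n/\log d_n\to\infty,$$
*then*
$$\mathrm{pr}\Big\{\inf_{\lambda\in\Omega_-\cup\Omega_+}\mathrm{GIC}(\lambda)>\mathrm{GIC}(\lambda_0)\Big\}\to1 .$$

*Proof.* With probability tending to one, $\alpha_{\lambda_0}=\alpha_0$, $a_n\ge B_n$, and the conclusions of Theorems 1 and 2 hold. On this event,
$$n\{\mathrm{GIC}(\lambda)-\mathrm{GIC}(\lambda_0)\}=\ell_n(\hat\beta_{\alpha_0})-\ell_n(\hat\beta_\lambda)+a_n(|\alpha_\lambda|-k_n)-G_n .$$
On $\Omega_-$ this is at least $n^{1/4}/4-G_n$, because $\ell_n(\hat\beta_{\alpha_0})\ge\ell_n(\beta_0)$. On $\Omega_+$ it is at least $a_n-B_n-G_n$. Neither bound depends on $\lambda$, and by Lemma 1 both tend to infinity in probability. ∎

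## 5. Discussion

The proof is short for two reasons. The matrix $I_n(\beta_0)$ is the exact mean of the normalized observed information, so a variance bound suffices and the risk-set averages need never be replaced by their limits. Also, $d_n^4/n\to0$ makes the error of the quadratic approximation $o_p(1)$, which is less than the price $a_n$ of a single covariate.

The argument gives somewhat more than the original statement. Conditions (B) and (D) and the restriction on $k_n/d_n$ are not used, and (E) is needed at only one point. The first rate condition can be weakened to $n^{1/2}\delta_n\to\infty$. Since Theorems 1 and 2 apply to arbitrary vectors, the estimates at $\lambda\ne\lambda_0$ may be local or approximate maximizers.

## Appendix: Proofs

We quote two textbook results.

*Martingale isometry* (Fleming & Harrington, 1991, Chapter 2). For bounded predictable processes $g_i$, the variable $\sum_i\int_0^\tau g_i\,(dN_i-d\Lambda_i)$ has mean zero and variance $E\sum_i\int_0^\tau g_i^2\,d\Lambda_i=E\sum_i\int_0^\tau g_i^2\,dN_i$.

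*Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $\Phi,\Phi_1,\dots,\Phi_n$ be square-integrable functions of $n$ independent observations, where $\Phi_m$ does not involve observation $m$. Then $\mathrm{var}(\Phi)\le\sum_mE(\Phi-\Phi_m)^2$.

Write $d=d_n$, $k=k_n$, $J=I_n(\beta_0)$, $w_i=w_i(\beta_0,\cdot)$ and $\bar N=\sum_iN_i$. Let $e_j$ be the $j$th coordinate vector and $\mathcal S$ the space of vectors supported in $\alpha_0$. Let $V(\beta,t)$ be the covariance matrix of $Z_1(t),\dots,Z_n(t)$ under the weights $w_i(\beta,t)$. Put
$$f(u)=\ell_n(\beta_0+n^{-1/2}u)-\ell_n(\beta_0),\qquad W=\nabla f(0),$$
$$H(u)=-\nabla^2f(u)=\frac1n\int_0^\tau V(\beta_0+n^{-1/2}u,t)\,d\bar N(t).$$
Then $EH(0)=J$ and $H_{jj}(u)\le K^2$. Since $f$ is concave and $f(0)=0$,
$$f(cv)\le f(v)\quad\text{if }c\ge1\text{ and }f(v)\le0 .\tag{A1}$$

Moving from $\beta_0$ to $\beta_0+n^{-1/2}u$ multiplies each weight by a factor between $e^{-\eta(u)}$ and $e^{\eta(u)}$, where $\eta(u)=2Kn^{-1/2}\|u\|_1$. Because $x^TV(\beta,t)x=\min_c\sum_iw_i(\beta,t)\{x^TZ_i(t)-c\}^2$, it follows that
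$$e^{-\eta(u)}H(0)\preceq H(u)\preceq e^{\eta(u)}H(0)\tag{A2}$$
in the positive semidefinite order.

**Lemma 2.** *If $|Z_{ij}(t)|\le K$ for all $i,j,t$, then*

*(i) $EW=0$ and $E\|W\|^2\le K^2d$;*

*(ii) $Ee^{f(u)}=1$ for every fixed $u$;*

*(iii) $E\|H(0)-J\|^2\le169K^4d^2/n$.*

*Proof.* For bounded predictable $g_1,\dots,g_n$, set
$$\bar g=\sum_iw_ig_i,\qquad R=\sum_i\int_0^\tau(g_i-\bar g)\,dN_i .$$
Since $d\Lambda_i=w_i\sum_ld\Lambda_l$, we have $\sum_i(g_i-\bar g)\,d\Lambda_i=0$ and $\sum_i(g_i-\bar g)^2d\Lambda_i\le\sum_ig_i^2\,d\Lambda_i$. The isometry therefore gives
$$ER=0,\qquad ER^2\le E\sum_i\int_0^\tau g_i^2\,dN_i .\tag{A3}$$
We make three choices of $g_i$.

(i) Take $g_i=Z_{ij}$. Then $R=n^{1/2}W_j$, so $EW_j=0$ and $EW_j^2\le K^2$.

(ii) Let $\pi_i(t)=w_i(\beta_0+n^{-1/2}u,t)/w_i(t)$. Let $\Pi(t)$ start at one and be multiplied by $\pi_i(t)$ when subject $i$ fails at $t$, so that $\Pi(\tau)=e^{f(u)}$. Take $g_i(t)=\Pi(t-)\pi_i(t)$, which is predictable and bounded for fixed $n$ and $u$. When the risk set is nonempty, $\bar g(t)=\Pi(t-)$. Thus $R$ is the sum of the jumps of $\Pi$, namely $e^{f(u)}-1$.

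(iii) Take $g_m=1$ and $g_i=0$ for $i\ne m$. Then $R=N_m(\tau)-A_m$, where $A_m=\int_0^\tau w_m\,d\bar N$. By (A3), $ER^2\le1$, and so $EA_m^2\le4$.

Let $\Phi$ be an entry of $nH(0)=\int_0^\tau V(\beta_0,t)\,d\bar N(t)$, and let $\Phi_m$ be the same entry of this integral computed without subject $m$. The failure of $m$ contributes at most $K^2$ to $|\Phi-\Phi_m|$.

At any other failure time, the weights are a mixture of the weights computed without $m$ and a point mass at $m$, in proportions $1-w_m$ and $w_m$. Deleting $m$ thus changes the weighted mean of numbers in $[-c,c]$ by at most $2cw_m$. An entry of $V$ is a mean of products minus a product of means, so it changes by at most $2K^2w_m+4K^2w_m$. Hence
$$|\Phi-\Phi_m|\le K^2(1+6A_m),\qquad E(\Phi-\Phi_m)^2\le169K^4 .$$
By the Efron–Stein inequality, each entry of $H(0)$ has variance at most $169K^4/n$. Summing over the $d^2$ entries bounds the expected squared Frobenius norm of $H(0)-J$, and (iii) follows. ∎

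Now set
$$r=n^{1/8},\qquad\|u\|_J^2=u^TJu,\qquad\mathcal E=\{u:\|u\|_J\le r\},\qquad q(u)=u^TW-\tfrac12\|u\|_J^2 .$$
Under (2) we have $d=o(r^2)$. Since $n^{1/2}=r^4$, Lemma 2 gives
$$\|W\|=o_p(r),\qquad\|H(0)-J\|=o_p(r^{-2}).\tag{A4}$$

**Lemma 3.** *Under (2), $\varepsilon_n=\sup_{u\in\mathcal E}|f(u)-q(u)|=o_p(1)$. Moreover, with probability tending to one, $f(u)\le-r^2/4$ for all $u\notin\mathcal E$.*

*Proof.* Uniformly on $\mathcal E$ we have $\|u\|\le C_2^{-1/2}r$ and $\eta(u)\le2Kd^{1/2}\|u\|/r^4=o(r^{-2})$. By (A2), $\|H(u)-H(0)\|\le(e^{\eta(u)}-1)\|H(0)\|$. With (A4) and $\|J\|\le C_3$, this yields
$$\sup_{u\in\mathcal E}\|H(u)-J\|=o_p(r^{-2}).$$
Taylor's formula gives $f(u)-q(u)=-\frac12u^T\{H(su)-J\}u$ for some $s\in[0,1]$, which proves the first claim.

On the boundary of $\mathcal E$,
$$f(u)\le C_2^{-1/2}r\|W\|-r^2/2+\varepsilon_n=-r^2/2+o_p(r^2).$$
The second claim now follows from (A1). ∎

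From here on we work on the event that $f\le-r^2/4$ outside $\mathcal E$ and the eigenvalues of $H(0)$ lie in $[C_2/2,2C_3]$. Its probability tends to one. On it, $f$ is strictly concave by (A2). Hence $f$ has a unique maximizer $\hat u=n^{1/2}(\hat\beta_{\alpha_0}-\beta_0)$ over $\mathcal S$, with $\hat u\in\mathcal E$ and $f(\hat u)\ge0$.

**Proof of Lemma 1.** By (1), $z=n^{1/2}(\hat\beta_{\lambda_0}-\hat\beta_{\alpha_0})$ has norm $O_p(1)$ and lies in $\mathcal S$ with probability tending to one. In that case $z^T\nabla f(\hat u)=0$, so Taylor's formula and (A2) give
$$0\le G_n=f(\hat u)-f(\hat u+z)\le C_3e^{\eta(\hat u)+\eta(z)}\|z\|^2 .$$
Both $\eta(\hat u)$ and $\eta(z)$ are $o_p(1)$, so $G_n=O_p(1)$. ∎

**Proof of Theorem 1.** Let $b=|\beta_{0j}|$ be the smallest nonzero absolute coefficient, and put $\rho=n^{1/2}b$. Setting that coefficient to zero gives an underfitted vector. Since $EW=0$ and $H_{jj}\le K^2$, Taylor's formula gives
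$$n\delta_n\le-Ef(-n^{1/2}\beta_{0j}e_j)\le K^2\rho^2/2 .$$
The hypotheses therefore imply $r^2+a_nk=o(\rho^2)$.

Suppose the support of $\beta=\beta_0+n^{-1/2}u$ does not contain $\alpha_0$. Then $\|u\|\ge\rho$, so $u\notin\mathcal E$ for large $n$, and $f(u)\le-r^2/4$. This proves the claim when $\|\beta\|_0\ge k$.

If $\|\beta\|_0<k$, then $v=\rho u/\|u\|$ has fewer than $2k$ nonzero coordinates. Hence $\|v\|_1\le2k\rho$ and $\eta(v)\le4Kkb\le4KL$. By Taylor's formula and (A2),
$$f(v)\le\rho\|W\|-\tfrac14C_2e^{-4KL}\rho^2 .$$
The right side does not depend on $v$. By (A4) and $r^2+a_nk=o(\rho^2)$, it is below $-a_nk-r^2/4$ with probability tending to one. By (A1) the same bound holds for $f(u)$, which proves the claim. ∎

**Proof of Theorem 2.** Give $\mathbb R^d$ the inner product $u^TJv$, and let $Q$ be the orthogonal projection onto the orthogonal complement of $\mathcal S$. This map is nonrandom. Put $\xi=\max_j|W^TQe_j|$.

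We first bound $\xi$. Let $x=(\log d)^{1/2}$, and let $f^*$ be the largest value of $f$ at the $2d$ points $\pm xQe_j$. By Lemma 2(ii), $Ee^{f^*}\le2d$, so Markov's inequality gives $f^*\le\log(2d)+O_p(1)$. Since $\|Qe_j\|_J\le\|e_j\|_J\le K$, these points lie in $\mathcal E$ for large $n$. Applying $q\le f+\varepsilon_n$ at each of them gives
$$x\xi\le f^*+\varepsilon_n+K^2x^2/2 .$$
Hence $\xi^2=O_p(\log d)$.

Now let the support of $\beta=\beta_0+n^{-1/2}u$ consist of $\alpha_0$ and $m\ge1$ further indices. If $u\notin\mathcal E$, then $f(u)<0\le f(\hat u)$ and there is nothing to prove. If $u\in\mathcal E$, then $u-Qu\in\mathcal S\cap\mathcal E$, and Pythagoras' theorem gives $q(u)=q(u-Qu)+q(Qu)$. Therefore
$$f(u)-f(\hat u)\le f(u)-f(u-Qu)\le q(Qu)+2\varepsilon_n .$$
We have $Qu=\sum_{j\notin\alpha_0}u_jQe_j$. Also, $Qu$ agrees with $u$ outside $\alpha_0$, so $\|Qu\|_J^2\ge C_2\sum_{j\notin\alpha_0}u_j^2$. Only $m$ of these $u_j$ are nonzero, so
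$$q(Qu)\le\sum_{j\notin\alpha_0}\Big(\xi|u_j|-\tfrac12C_2u_j^2\Big)\le\frac{m\xi^2}{2C_2}.$$
The theorem follows with $B_n=\xi^2/(2C_2)+2\varepsilon_n$. ∎
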